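# Complexity of Lasso with Normalized Data, Graph Minors and a Sharp Correlation Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the correlations of the predictors govern the worst-case number of segments of a lasso solution, and when normalization matters. All data have full rank. The correlation graph joins two predictors if their sample correlation is nonzero. For every minor-closed class of correlation graphs, we prove that the worst case in dimension $p$ is polynomial if the class omits a path, superpolynomial but quasi-polynomial if it contains all paths and omits a chain of triangles, and exponential otherwise. The classification is the same for normalized and for general data. Normalization becomes decisive when the correlations are also small. Suppose that the correlation graph has degrees at most $\Delta$, where $\Delta\ge3$, that the correlations are at most $\rho$ in absolute value, and that the standard deviations agree within a factor $w$. Put $q=(w+1)\Delta-1$. If $\rho\le q/(q^2+\Delta-1)$, every solution has at most $p+1$ segments. For every larger $\rho$ the worst case is $2^{\Theta(p)}$, and it is NP-hard to decide whether a given predictor is selected somewhere in a given range of penalties.

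## 1. Introduction

We ask which assumptions on the covariance matrix of the predictors make a lasso solution short. For statistics, the main conclusion is that normalization can turn an exponentially long solution into one of linear length, and for correlation graphs of bounded degree we find the exact correlation bound under which a short solution is guaranteed. For combinatorics, the main result is that paths and chains of triangles decide the type of growth in every minor-closed class of correlation graphs.

The lasso of Tibshirani [20] is least squares regression with an $\ell_1$ penalty. As the penalty varies, the solution traces a polygonal chain, which homotopy algorithms follow segment by segment [8]. Mairal and Yu [13] proved that with $p$ predictors the largest number of segments is $(3^p+1)/2$. Polynomial bounds are known for randomly perturbed designs [12] and for the weighted fused lasso on a chain [3]. The solution is monotone under the positive cone condition [8], which amounts to diagonal dominance of the inverse covariance matrix [7].

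Data are *normalized* if all predictors have variance $1$. Dragović and Gajić [6] found that normalization forbids certain pairs of sign vectors from occurring in one solution, and used extremal combinatorics to lower the bound of [13]. Their bound is still exponential. They restrict the diagonal of the covariance matrix, and we restrict the other entries as well. Like them, we assume full rank throughout.

First we restrict the positions of the nonzero correlations. Let $\Gamma_k$ be the *chain of $k$ triangles* $v_{i-1}v_i'v_i$, $i=1,\dots,k$, on $2k+1$ distinct vertices. For a minor-closed class of correlation graphs, Theorem 5.1 gives the following bounds, for normalized and for general data alike.

| The class | Largest number of segments |
|---|---|
| omits some path | $p^{O(1)}$ |
| contains all paths, omits some $\Gamma_k$ | between $p^{\Omega(\log p)}$ and $\exp((\log p)^{O(1)})$ |
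| contains all $\Gamma_k$ | $2^{\Theta(p)}$ |

Next we restrict their size. Let each predictor be correlated with at most $\Delta$ others, where $\Delta\ge 3$, and let these correlations be at most $\rho$ in absolute value. For normalized data, Theorem 6.1 shows that the worst case jumps from $p+1$ to $2^{\Theta(p)}$ as soon as $\rho$ exceeds
$$\frac{2\Delta-1}{\Delta(4\Delta-3)}.$$
At the same point, deciding whether a predictor is selected in a range of penalties passes from polynomial time to NP-hard. The theorem also gives the threshold when the standard deviations may differ by a factor $w>1$, and it is strictly smaller. Hence there are data with exponentially many segments, and with standard deviations within one percent of each other, that have at most $p+1$ segments after normalization.

The quasi-polynomial upper bound rests on an exclusion principle for sign vectors, in the spirit of [6]. We combine a nodal domain argument of the kind used by Fiedler [9], the Sauer–Shelah lemma [15, 16], and a structure theorem of Bougeret, Jansen and Sau [4]. The recursion by halving, and the growth rate $p^{\Theta(\log p)}$, have precedents in parametric shortest paths [10, 5]. The lower bounds borrow digit extraction [1], uncomputation [2], iterated folding maps [18], and the use of separated scales to make a symmetric system compute in one direction [14]. The threshold is determined by the regular tree, as is the one for the hard-core model [19, 17].

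Section 2 sets up the lasso with several parameters. Section 3 constructs long solutions with normalized data, and Section 4 proves the quasi-polynomial bound. Section 5 assembles the classification. Section 6 establishes the threshold and ends with open questions.

## 2. Geometry of the lasso with several parameters

### 2.1. Basic notions

Let $K$ be the sample covariance matrix of the predictors, assumed positive definite, and let $b$ be the vector of their covariances with the response. Every such pair comes from a centered data set, so we call $(K,b)$ the *data*. The *correlation graph* $G(K)$ has an edge $ij$ when $i\ne j$ and $K_{ij}\ne0$. For $\lambda>0$, the lasso solution $\beta(\lambda)$ minimizes
$$\tfrac12\beta^TK\beta-b^T\beta+\lambda\|\beta\|_1.$$
We write $N(K,b)$ for the number of its *segments*, the maximal intervals on which $\beta$ is affine. The interval on which $\beta=0$ is included.

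The *solution of the problem* $(K,c)$ is the minimizer $x$ of $\frac12x^TKx-c^Tx+\|x\|_1$. It is characterized by
$$c_j-(Kx)_j=\operatorname{sign}x_j\ \text{ if }x_j\ne0,\qquad |c_j-(Kx)_j|\le1\ \text{ if }x_j=0.\tag{2.1}$$
With $t=1/\lambda$, the vector $t\beta(1/t)$ solves $(K,tb)$.

Conditions (2.1) imply the *restriction principle*: if the indices are split into sets $C$ and $C'$, then $x_C$ solves $(K_{CC},\,c_C-K_{CC'}x_{C'})$.

### 2.2. Cells and gluing

Let $K$ have size $n$, and let $c$ depend affinely on $\theta\in\mathbb R^d$. The *cell* of $\sigma\in\{-1,0,1\}^n$ is the set of $\theta$ at which $\operatorname{sign}x=\sigma$. If $J$ is the support of $\sigma$, then $x_J=K_{JJ}^{-1}(c_J-\sigma_J)$ on this cell. By (2.1), the cell is defined by at most $2n$ strict or weak affine inequalities, so it is convex.

Along a lasso solution, the sign vector is constant in the interior of each segment. Indeed, an affine coordinate with an isolated zero there would change sign, and $b_j-(K\beta)_j$ would jump. Distinct segments have distinct sign vectors, by convexity of the cells. Therefore
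$$N(K,b)\le\#\{\operatorname{sign}\beta(\lambda):\lambda>0\}\le2N(K,b),\tag{2.2}$$
and $N(K,b)$ is at least the number of open orthants that the solution meets.

For a graph $G$, let $M_d(G)$ be the largest number of nonempty cells, over all positive definite $K$ on its vertices with $G(K)\subseteq G$ and all affine $c$ on $\mathbb R^d$. We set $M_d(\emptyset)=1$. Clearly $M_d\le M_{d+1}$ and $N(K,b)\le M_1(G(K))$.

**Lemma 2.1.** *Let the $n$ vertices of $G(K)$ be partitioned into a set $S$ of size $s$ and parts $C_1,\dots,C_r$, with no edges between different parts. Let $c$ be affine on $\mathbb R^d$, and let $\Theta\subseteq\mathbb R^d$. If each $\operatorname{sign}x_{C_i}$ takes at most $L\ge1$ values on $\Theta$, then $\operatorname{sign}x$ takes at most $3^s(5nL)^{d+s}$ values on $\Theta$.*

*Proof.* By restriction, $x_{C_i}$ solves a problem with parameters $(\theta,x_S)\in\mathbb R^{d+s}$. The cells of these problems whose sign vectors occur on $\Theta$ are defined by at most $2nL$ affine functions in total. The signs of these functions at $(\theta,x_S)$ determine every $\operatorname{sign}x_{C_i}$. By the usual count of faces of a hyperplane arrangement, $m$ affine functions on $\mathbb R^e$ have at most $\sum_{i\le e}2^i\binom mi\le(2m+1)^e$ sign vectors. Finally, $\operatorname{sign}x_S$ takes at most $3^s$ values. ∎

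**Proposition 2.1.** *If $G$ has $n\geq1$ vertices and contains no path on $k$ vertices, then $M_d(G)\le(2n)^{C(k,d)}$.*

*Proof.* We induct on $k$, for all $d$ at once, starting from the empty graph at $k=1$. Lemma 2.1 with $S=\emptyset$ reduces the claim to connected graphs. Let $S$ be a longest path of a connected $G$. Any two longest paths meet, so $G-S$ has no path on $k-1$ vertices. Apply Lemma 2.1 with one part and $L=M_{d+k}(G-S)$. ∎

### 2.3. Pinned predictors

Predictors that keep a fixed sign act on the others through a Schur complement and a constant term.

**Lemma 2.2.** *Split the predictors into sets $F$ and $P$, fix $s\in\{\pm1\}^P$, and put*
$$\tilde K=K_{FF}-K_{FP}K_{PP}^{-1}K_{PF},\qquad o=K_{FP}K_{PP}^{-1}s.$$
*Given $h\in\mathbb R^F$, let $\tilde x(t)$ solve $(\tilde K,th+o)$. Put $b=(h,0)+MK(0,s)$, where $M$ is a scalar. Whenever $t>0$ and*
$$tM>\|K_{PP}^{-1}(s+K_{PF}\tilde x(t))\|_\infty,$$
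*the solution $x$ of $(K,tb)$ has $x_F=\tilde x(t)$ and $\operatorname{sign}x_P=s$. For large $M$, this holds on any given compact subset of $(0,\infty)$.*

*Proof.* Put $x_F=\tilde x$ and $x_P=tMs-K_{PP}^{-1}(s+K_{PF}\tilde x)$. Then $\operatorname{sign}x_P=s$, $(tb-Kx)_P=s$, and $(tb-Kx)_F=th+o-\tilde K\tilde x$. Thus (2.1) holds. ∎

## 3. Lasso with normalized data on paths and chains of triangles

### 3.1. Realization of a recursion

Let $\psi(u)=\operatorname{sign}(u)(|u|-1)_+$ be soft thresholding. Given real $a_j,g_j,h_j$ with $g_1=0$, and signs $s_j=\pm1$, consider
$$u_0=0,\qquad u_j=a_j\psi(u_{j-1})+g_ju_{j-1}+h_jt+s_j\sqrt{1+g_j^2},\quad j=1,\dots,n.\tag{3.1}$$
If $|u_j|>1$ for all $j\ge1$ at some $t>0$, we call $(\operatorname{sign}u_j)_{j=1}^n$ an *itinerary*. The *graph of the recursion* is the path $1',1,2',2,\dots,n',n$, with an additional edge from $(j-1)'$ to $j'$ whenever $g_j\ne0$. It is a subgraph of $\Gamma_n$.

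**Proposition 3.1.** *If (3.1) has $m$ itineraries, there are normalized data with $2n$ predictors whose correlation graph is contained in the graph of the recursion and whose lasso solution meets at least $m$ open orthants.*

*Proof.* Let $A$ and $Z$ be the matrices whose only possibly nonzero entries are $A_{j,j-1}=a_j$ and $Z_{j,j-1}=g_j$. Put
$$D=\operatorname{diag}\big((1+g_j^2)^{-1/2}\big),\qquad L=D(I-Z),\qquad Y=L^{-1}DA.$$
The rows of $L$ are unit vectors, and $Y$ is strictly lower triangular. At a time with itinerary $\sigma$, the vector $y=\psi(u)=u-\sigma$ has sign $\sigma$, and (3.1) reads
$$(I-Y)y=tL^{-1}Dh+L^{-1}s-\sigma.\tag{3.2}$$

For small $\varepsilon>0$, put $E=\operatorname{diag}(\varepsilon^n,\dots,\varepsilon)$ and $B=(I-E)^{1/2}+YE$. With $F=\{1,\dots,n\}$ listed before $P=\{1',\dots,n'\}$, define
$$K=\begin{pmatrix}I&(LB)^T\\ LB&LL^T\end{pmatrix}.$$
Its diagonal entries equal $1$. The matrix $LB=L(I-E)^{1/2}+DAE$ is lower bidiagonal. The matrix $LL^T$ is tridiagonal, and its $(j,j-1)$ entry vanishes when $g_j=0$. So $K$ has the required graph.

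In the notation of Lemma 2.2, $\tilde K=I-B^TB$ and $o=B^TL^{-1}s$. As $\varepsilon\to0$, we have $o\to L^{-1}s$ and
$$\tilde KE^{-1}=I-(I-E)^{1/2}Y-EY^TE^{-1}(I-E)^{1/2}-EY^TY\longrightarrow I-Y,$$
because $(EY^TE^{-1})_{ij}=\varepsilon^{j-i}Y_{ji}$ vanishes unless $j>i$. All eigenvalues of $I-Y$ equal $1$, and $\tilde KE^{-1}$ is similar to the symmetric matrix $E^{-1/2}\tilde KE^{-1/2}$. Hence $\tilde K$, and so $K$, is positive definite for small $\varepsilon$.

Choose one time for each itinerary. At each of these times, the solution $y^\varepsilon$ of
$$\tilde KE^{-1}y^\varepsilon=tL^{-1}Dh+o-\sigma$$
tends to the solution $y$ of (3.2). For small $\varepsilon$ it therefore has sign $\sigma$, and $E^{-1}y^\varepsilon$ solves $(\tilde K,\,tL^{-1}Dh+o)$ by (2.1). Lemma 2.2 completes the proof. ∎

### 3.2. Chains of triangles

**Proposition 3.2.** *For $n\ge2$, there are normalized data with $2n$ predictors and $G(K)\subseteq\Gamma_n$ whose lasso solution meets at least $2^{n-1}$ open orthants.*

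*Proof.* Take $u_1=1-3t$, so that $u_1<-1$ and $\psi(u_1)=2-3t$ near $t=1$. Given $R>0$, the choice $g_2=0$, $s_2=1$, $a_2=-(R+1)/2$, $h_2=R+3a_2$ gives $u_2=R(t-1)$ there. For $j\ge3$ take
$$u_j=f(u_{j-1})+\sqrt{10}\,(1-t),\qquad f(u)=6\psi(u)-3u.$$
This has the form (3.1).

The map $f$ sends each of $(1,3)$ and $(-3,-1)$ onto $(-3,3)$. So for every sequence of $n-1$ signs there is a $v$ such that $v,f(v),\dots,f^{n-2}(v)$ lie in these two intervals and have those signs. At $t=1+v/R$, we have $u_{2+i}\to f^i(v)$ as $R\to\infty$. For large $R$ there are therefore at least $2^{n-1}$ itineraries. Apply Proposition 3.1. ∎

### 3.3. Paths

On a path all $g_j$ vanish, so each step of (3.1) is monotone in $u_{j-1}$ and cannot fold an interval. We use the dependence on $t$ instead. Consider programs that act on one real register $z$ by two kinds of instructions:

- an *affine step* $z\leftarrow\alpha z+\alpha't+\alpha''$;
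- a *comparison*, which subtracts a constant $\eta>0$ from $z$ if $z>\tau$. It is *admissible* if $|z-\tau|>\eta/2$.

**Lemma 3.1.** *Let a program with $m$ comparisons start from $z=0$, and let all its comparisons be admissible on a finite set of positive times. Then there is a recursion (3.1), with $n=2m$ and all $g_j=0$, that has an itinerary at each of these times. This itinerary determines the outcomes of the comparisons.*

*Proof.* At the $i$-th comparison put $v_i=2(z-\tau)/\eta$, so that $|v_i|>1$. After the comparison the register equals $\tau+\frac\eta2(\psi(v_i)-1)$. Hence, with $v_0=0$ and suitable constants,
$$v_i=\alpha_i\psi(v_{i-1})+\alpha_i't+\alpha_i''.$$
Choose $s=\pm1$ different from $\alpha_i''$, put $a=(\alpha_i''-s)/2$, and set
$$u_{2i-1}=\frac{\alpha_i}{a}\psi(u_{2i-2})-Mt+1,\qquad u_{2i}=a\psi(u_{2i-1})+(\alpha_i'+aM)t+s.$$
For large $M$, induction on $i$ gives $u_{2i-1}<-1$ and $u_{2i}=v_i$ at the given times. ∎

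**Proposition 3.3.** *For $d\ge1$, there are normalized data with at most $d\,2^{d+2}$ predictors whose correlation graph is contained in a path and whose lasso solution meets at least $2^{d(d+1)/2}$ open orthants.*

*Proof.* Put $q_d=1$ and $q_{i-1}=2^iq_i$, so that $q_0=2^{d(d+1)/2}$. Use the times $t=1,\dots,q_0$, and let $r_i=(t-1)\bmod q_i$. Define $m_0=0$ and $m_i=2m_{i-1}+2^i-1$; then $m_i\le i2^i$.

We claim that for all $\gamma\ne0$ and $R>0$, some program with $m_i$ comparisons performs $z\leftarrow z+\gamma r_i$ admissibly, at all these times and for all initial $|z|\le R$. Moreover, the outcomes of its comparisons determine $t-1-r_i$.

For $i=0$ this is an affine step. For $i\geq1$, choose $\eta>0$ with $\eta(R/|\gamma|+q_{i-1})<1/4$, and proceed as follows.

1. Multiply the register by $\eta/\gamma$.
2. Add $r_{i-1}$, using the induction hypothesis.
3. For $l=1,\dots,2^i-1$, subtract $\eta q_i$ if the register exceeds $lq_i-\frac12$.
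4. Add $(\eta-1)r_{i-1}$, using the induction hypothesis.
5. Multiply by $\gamma/\eta$.

During step 3 the register stays within $1/4$ of the integer $r_{i-1}$. So the comparisons are admissible, and exactly $\lfloor r_{i-1}/q_i\rfloor$ of them succeed. Together they subtract $\eta(r_{i-1}-r_i)$, and the final value is $z+\gamma r_i$. The outcomes in step 2 determine $t-1-r_{i-1}$, and those in step 3 determine $r_{i-1}-r_i$. This proves the claim.

Since $r_d=0$, the outcomes of the program for $i=d$ determine $t$. Lemma 3.1 and Proposition 3.1 give $q_0$ orthants with $4m_d$ predictors. ∎

## 4. Combinatorics of sign vectors and trees of bridges

A *tree of bridges* in a graph $G$ is a subtree all of whose edges are bridges of $G$; a single vertex is allowed. The *bridge-depth* $\operatorname{bd}(G)$ is $0$ for the empty graph and is the maximum over the components for a disconnected graph. For a connected graph,
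$$\operatorname{bd}(G)=1+\min_T\operatorname{bd}(G-V(T)),$$
where $T$ ranges over the trees of bridges [4, Proposition 3.2]. Nonempty forests have bridge-depth $1$.

Fix a connected graph $G$ with $n$ vertices and a tree of bridges $T$. Deleting the edges of $T$ leaves one component $B_v$ for each $v\in T$, which we call the *bead* of $v$. Put
$$Q_d=\max_{v\in T}M_d(B_v-v).$$
For a subtree $U\subseteq T$, let $G_U$ be the graph induced on its beads. We consider problems on $G_U$ with two *marked* vertices $u_1,u_2\in U$, possibly equal, and with linear term
$$c(\theta)+f_1e_{u_1}+f_2e_{u_2},\qquad(\theta,f)\in\mathbb R^d\times\mathbb R^2,\tag{4.1}$$
where $c$ is affine. Let $W_d(m)$ be the largest number of sign vectors of such a problem with $|U|\le m$. For $m<1$ set $W_d(m)=1$. Then $M_d(G)\le W_d(n)$.

### 4.1. An exclusion principle

**Lemma 4.1.** $W_0(n)\le(2nQ_1)^2$.

*Proof.* Here $c$ is constant and only $f$ varies. Since $U$ is a tree, we may change the signs of coordinates so that $K_{vv'}\le0$ on its edges.

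By restriction, the signs on $B_v-v$ come from a problem with the single parameter $x_v$. Its cells partition the line into at most $Q_1$ intervals. So the signs on all of $B_v$ are determined by at most $Q_1+1$ *questions* of the form "$x_v>\tau$?" or "$x_v\ge\tau$?". There are at most $2nQ_1$ questions in total. We show that no three of them receive all eight combinations of answers.

Let $x,x'$ be the solutions for two values of $f$, and put $\xi=x-x'$. By (2.1) and the monotonicity of the subdifferential of $|\cdot|$,
$$\xi_j(K\xi)_j\le0\qquad\text{for }j\ne u_1,u_2.$$
A *domain* is a connected component of $\{v\in U:\xi_v>0\}$ or of $\{v\in U:\xi_v<0\}$.

Every domain contains a marked vertex. Otherwise, let $Y$ be the union of its beads. Each edge $vv'$ of $G_U$ leaving $Y$ is an edge of $U$ with $\xi_v\xi_{v'}\le0$, so $K_{vv'}\xi_v\xi_{v'}\ge0$. This gives the contradiction
$$0\ge\sum_{j\in Y}\xi_j(K\xi)_j\ge\xi_Y^TK_{YY}\xi_Y>0.$$

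Let $\Pi$ be the path from $u_1$ to $u_2$ in $U$, and let $\pi(v)$ be the vertex of $\Pi$ nearest to $v$. A domain that contains $v$ must contain $\pi(v)$, together with the whole part of $\Pi$ from $\pi(v)$ to one of its ends.

Take three questions at vertices $v_1,v_2,v_3$, numbered so that $\pi(v_2)$ lies weakly between $\pi(v_1)$ and $\pi(v_3)$. Suppose that $x$ answers (yes, no, yes) and $x'$ answers (no, yes, no). Then $\xi$ is positive at $v_1$ and $v_3$, hence at $\pi(v_1)$ and $\pi(v_3)$. It is negative at $v_2$, and the domain of $v_2$ contains $\pi(v_1)$ or $\pi(v_3)$. This is impossible.

The Sauer–Shelah lemma [15, 16] states that a set of binary words of length $m$ in which no three positions show all eight patterns has at most $1+m+\binom m2$ elements. For $m\ge2$ this is at most $m^2$. ∎

### 4.2. Adding a parameter

**Lemma 4.2.** *Let $d\ge1$ and $L=\max\{W_{d-1}(n),Q_{d+1}\}$. Then*
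$$W_d(n)\le(5nL)^{(d+7)\log_2(2n)}.$$

*Proof.* Consider a problem (4.1) with $|U|\le m$. Choose a vertex $z$ such that all components of $U-z$ have at most $m/2$ vertices. Let $z'$ be the median of $z,u_1,u_2$, the common vertex of the three paths between them. Put $S=\{z,z'\}$.

Each component $U'$ of $U-S$ has at most $m/2$ vertices, and at most two of them are marked or adjacent to $S$. Indeed, $U'$ contains at most one neighbor of each vertex of $S$, and the component of $U-z'$ containing $U'$ contains at most one of $z,u_1,u_2$.

The graph $G_U-S$ splits into at most $n$ nonempty parts: the graphs $G_{U'}$, and the graphs $B_v-v$ for $v\in S$. To each part $C$ we assign a *relaxed problem* with matrix $K_{CC}$.

- On $G_{U'}$, its linear term is $c_C(\theta)$ plus free terms at the at most two vertices just described. This has the form (4.1).
- On $B_v-v$, its linear term is $c_C(\theta)-\zeta K_{Cv}$, with a free real parameter $\zeta$.

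By restriction, $x_C$ is always a solution of the relaxed problem with the same $\theta$.

Each relaxed problem has at most $X=LW_d(m/2)$ cells. At most $L$ of them meet any one hyperplane $\theta_1=\text{const}$, since fixing $\theta_1$ removes a parameter. The cells are convex, so their projections to the $\theta_1$-axis are intervals. The endpoints of all these intervals cut the axis into at most $5nX$ pieces, each a point or an open interval.

Every projection either contains a given piece or misses it. Thus, while $\theta_1$ stays in one piece, each part shows at most $L$ sign vectors. By Lemma 2.1, the whole problem then shows at most $9(5nL)^{d+4}$. Summing over the pieces,
$$W_d(m)\le45nL\,(5nL)^{d+4}\,W_d(m/2)\le(5nL)^{d+7}\,W_d(m/2).$$
Iterating $\lfloor\log_2n\rfloor+1$ times proves the lemma. ∎

**Theorem 4.1.** *If $G$ has $n\ge1$ vertices and bridge-depth at most $k$, then*
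$$\log M_d(G)\le C(k,d)\,(\log2n)^{1+kd+\binom k2}.$$

*Proof.* We induct on $k$, for all $d$ at once. Lemma 2.1 with $S=\emptyset$ reduces the claim to connected graphs. Choose $T$ with $\operatorname{bd}(G-V(T))\le k-1$, and put $\ell=\log2n$. Lemmas 4.1 and 4.2 give, by induction on $d$,
$$\log W_d(n)\le C_d\,\ell^d(\ell+\log Q_{d+1}).$$
For $k=1$ we have $Q_{d+1}=1$, and the claim follows. In general, each $B_v-v$ is a union of components of $G-V(T)$, so
$$\log Q_{d+1}=O\big(\ell^{\,1+(k-1)(d+1)+\binom{k-1}2}\big).$$
Adding $d$ to this exponent gives $1+kd+\binom k2$. ∎

## 5. Complexity of lasso for minor-closed classes

A class of graphs is *minor-closed* if it is closed under deleting vertices, deleting edges and contracting edges. A *necklace of length $k$* in a graph is a sequence of disjoint connected vertex sets $S_0,\dots,S_k$ with at least two edges between any two consecutive sets. Bougeret, Jansen and Sau [4, Section 4] proved that the bridge-depth of a graph is bounded by a function of the largest length of a necklace in it.

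**Lemma 5.1.** *A minor-closed class of simple graphs that omits some $\Gamma_k$ has bounded bridge-depth.*

*Proof.* By the theorem just quoted, it suffices to obtain $\Gamma_k$ as a minor from a necklace of length $3k$. For each $i=1,\dots,k$, two edges between $S_{3i-2}$ and $S_{3i-1}$ lie on a cycle in the union of these sets. The graph is simple, so this cycle has length at least $3$.

Join $S_{3i-3}$ to the cycle by a path through $S_{3i-2}$, and join $S_{3i}$ to it by a path through $S_{3i-1}$. Stop each path at its first vertex on the cycle. The two stopping vertices are distinct. Contract the cycle to a triangle that keeps them distinct, and contract each set $S_{3i}$ together with its paths. The result contains $\Gamma_k$. ∎

**Theorem 5.1.** *Let $\mathcal G$ be a minor-closed class containing a nonempty graph. Let $N_{\mathcal G}(p)$ be the maximum of $N(K,b)$ over full rank data with at most $p$ predictors and $G(K)\in\mathcal G$. As $p\to\infty$, with constants depending on $\mathcal G$:*

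1. *If $\mathcal G$ omits some path, then $N_{\mathcal G}(p)\le p^{O(1)}$.*
2. *If $\mathcal G$ contains all paths and omits some $\Gamma_k$, then*
$$p^{(1/2-o(1))\log_2p}\le N_{\mathcal G}(p)\le\exp\big((\log p)^{O(1)}\big).$$
3. *If $\mathcal G$ contains all $\Gamma_k$, then $2^{\lfloor p/2\rfloor-1}\le N_{\mathcal G}(p)\le(3^p+1)/2$.*

*The same bounds hold if the data are required to be normalized. They also hold if one counts the open orthants met by the solution in place of its segments.*

*Proof.* The upper bounds follow, in order, from Proposition 2.1, from Lemma 5.1 with Theorem 4.1, and from [13]. The lower bound in (2) is Proposition 3.3 with the largest $d$ such that $d\,2^{d+2}\le p$. The lower bound in (3) is Proposition 3.2. Both constructions are normalized and count open orthants. ∎

**Example 5.1.** Case (2) includes forests, where Theorem 4.1 gives the upper bound $p^{O(\log p)}$. It also includes forests together with a fixed number of predictors that may be correlated with all others. Case (3) includes outerplanar graphs and graphs of treewidth at most two.

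**Remark 5.1.** The upper bounds in (1) and (2) persist in factor models. Suppose that $K_0$ is positive definite, $G(K_0)\in\mathcal G$, and $K-K_0$ has fixed rank $r$. The solution $x$ of $(K,tb)$ also solves $(K_0,\,tb-(K-K_0)x)$. This linear term stays in a subspace of dimension at most $r+1$, so $N(K,b)\le M_{r+1}(G(K_0))$.

## 6. The effect of normalization for bounded degree

Fix an integer $\Delta\ge3$ and real numbers $w\ge1$, $\rho>0$. Let $\mathcal D(\Delta,w,\rho)$ be the class of full rank data such that:

- the correlation graph has degrees at most $\Delta$;
- correlations between distinct predictors are at most $\rho$ in absolute value;
- the standard deviations of any two predictors have ratio at most $w$.

Up to a common scale, $w=1$ means normalized data. Put
$$\rho_c(\Delta,w)=\frac{q}{q^2+\Delta-1},\qquad q=(w+1)\Delta-1.$$
We have $\rho_c<1/\Delta$, because $q^2-\Delta q+\Delta-1=(q-1)(q-\Delta+1)>0$.

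### 6.1. Below the threshold

For $0<\rho<1/\Delta$, give a walk of length $l$ the weight $\rho^l$. Let $\Phi(\rho)$ be the total weight of the walks of positive length in the infinite $\Delta$-regular tree that start at the root and never return to it. This function is strictly increasing.

**Lemma 6.1.** $w\,\Phi(\rho_c)=1$.

*Proof.* Take $\rho=\rho_c$. Let $f_m$ be the total weight of the walks that avoid the root and start at a given vertex of depth $m$, including the walk of length zero. The sequence is bounded and satisfies
$$f_0=0,\qquad f_m=1+\rho\big(f_{m-1}+(\Delta-1)f_{m+1}\big)\quad(m\ge1).$$
Since $\Delta\rho<1$, the bounded solution is unique. Since $\rho(q+(\Delta-1)/q)=1$, it is $f_m=(1-q^{-m})/(1-\Delta\rho)$. Hence
$$\Phi(\rho)=\Delta\rho f_1=\frac{\Delta}{q-\Delta+1}=\frac1w.\qquad∎$$

**Proposition 6.1.** *For data in $\mathcal D(\Delta,w,\rho_c)$, every $|\beta_j(\lambda)|$ is nonincreasing in $\lambda$, and $N(K,b)\le p+1$.*

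*Proof.* We verify a diagonal dominance condition of the kind used in [8, 7]. Let $R$ be the correlation matrix, let $J$ be a set of predictors, and let $j\notin J$. The Neumann series for $R_{JJ}^{-1}$ bounds $\|R_{jJ}R_{JJ}^{-1}\|_1$ by the total weight of the walks in $G(K)$ that leave $j$ and never return. These walks lift to distinct walks of the same kind in the universal cover, which embeds in the $\Delta$-regular tree. Therefore
$$\|K_{jJ}K_{JJ}^{-1}\|_1\le w\|R_{jJ}R_{JJ}^{-1}\|_1\le w\,\Phi(\rho_c)=1.$$
On a segment with support $J\cup\{j\}$ and sign vector $\sigma$,
$$-\frac{d|\beta_j|}{d\lambda}=\frac{1-\sigma_jK_{jJ}K_{JJ}^{-1}\sigma_J}{K_{jj}-K_{jJ}K_{JJ}^{-1}K_{Jj}}\ge0.$$
So a nonzero coefficient keeps its sign as $\lambda$ decreases, and at most $p+1$ sign vectors occur. ∎

### 6.2. Above the threshold

A *circuit* with $n$ gates is a system
$$y_j=(v_j)_+,\qquad v_j=\sum_{i<j}a_{ji}y_i+h_jt+c_j,\qquad t\in[1,2],$$
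with rational coefficients of absolute value at most $4$. We require the graph of the nonzero $a_{ji}$ to have degrees at most $3$. Write $A=(a_{ji})$.

**Proposition 6.2.** *Fix $\rho>\rho_c(\Delta,w)$. Given a circuit with $n$ gates and a rational $\delta\in(0,1)$, one can construct in polynomial time rational data in $\mathcal D(\Delta,w,\rho)$ with $O(n)$ predictors such that, for all $j\le n$ and $t\in[1,2]$,*
$$v_j(t)\ge\delta\ \Rightarrow\ \beta_j(1/t)>0,\qquad v_j(t)\le-\delta\ \Rightarrow\ \beta_j(1/t)=0.$$

*Proof.* All constants below depend only on $\Delta,w,\rho$. By decreasing $\rho$ and $w$ if needed, we may assume that both are rational, with $w\ge1$, $\Delta\rho<1$ and $w\Phi(\rho)>1$.

*The data.* A *branch* is a complete $(\Delta-1)$-ary tree of fixed positive depth, with correlation $-\rho$ on every edge. Let $\Lambda$ be its correlation matrix. Let $e$ and $e'$ be the unit vectors of its top vertex and of one chosen leaf. Put
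$$\omega=w\Delta\,e^T\Lambda^{-1}\mathbf 1,\qquad\chi=e^T\Lambda^{-1}e'>0.$$
By the Neumann series, $\rho\omega$ increases to $w\Phi(\rho)$ as the depth grows. Fix the depth so that $\rho\omega>1$.

For each gate $j$, take a predictor $j$ and $\Delta$ new branches. Join $j$ to their top vertices with correlation $\mu_j$. For each edge $ij$ of the circuit, take one unused branch of $i$ and one unused branch of $j$, and join their chosen leaves with correlation $\gamma_{ij}$. This is possible because $\Delta\ge3$.

Give the gate predictors standard deviation $1$ and all others standard deviation $1/w$. All degrees are at most $\Delta$. If $|\mu_j|,|\gamma_{ij}|\le\rho$, the correlation matrix $R$ is strictly diagonally dominant, hence positive definite.

*The reduced problem.* Pin all branch predictors with $s=\mathbf 1$. In the notation of Lemma 2.2,
$$\tilde K=I-R_{FP}R_{PP}^{-1}R_{PF},\qquad o=wR_{FP}R_{PP}^{-1}\mathbf 1.$$
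The matrix $R_{PP}$ is block diagonal, and each block consists of one branch or two joined branches. For two branches joined by $\gamma$, the off-diagonal block of the inverse is $-\gamma\Lambda^{-1}e'e'^T\Lambda^{-1}+O(\gamma^2)$. So, if all $\gamma_{ij}=O(\varepsilon)$,
$$o_j=\mu_j\omega_j,\qquad\tilde K_{jj}=1-\mu_j^2\big(\Delta e^T\Lambda^{-1}e+O(\varepsilon)\big),\qquad\tilde K_{ij}=\mu_i\mu_j\chi^2\gamma_{ij}\big(1+O(\varepsilon)\big).$$
Here $\omega_j=\omega+O(\varepsilon)$ does not depend on the $\mu_i$. Off the edges of the circuit, $\tilde K_{ij}=0$.

Put $\kappa=1-\Delta e^T\Lambda^{-1}e/\omega^2$. It is positive, being the value of $\tilde K_{jj}$ when all $\mu_j=1/\omega<\rho$ and all $\gamma_{ij}=0$. For small rational $\varepsilon>0$, choose
$$\gamma_{ij}=-\frac{\kappa\omega^2}{\chi^2}\,a_{ji}\,\varepsilon^{j-i}\quad(i<j),\qquad\text{and then}\qquad\mu_j=\frac{1+\kappa\varepsilon^jc_j}{\omega_j}.$$
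These numbers are smaller than $\rho$ in absolute value. With $E=\operatorname{diag}(\varepsilon,\dots,\varepsilon^n)$, we obtain
$$o=\mathbf 1+\kappa Ec,\qquad\kappa^{-1}E^{-1}\tilde KE=I-A-A',\qquad\|A'\|_\infty=O(\varepsilon).$$
We apply Lemma 2.2 with the vector $\kappa Eh$ in place of $h$.

*Comparison with the circuit.* Let $Ey'$ minimize the objective of the reduced problem over the nonnegative orthant. Put $v'=(A+A')y'+th+c$. Then
$$t\kappa Eh+o-\tilde KEy'=\mathbf 1+\kappa E(v'-y'),\tag{6.1}$$
so optimality on the orthant means $y'=(v')_+$. Entrywise,
$$|y'-y|\le|v'-v|\le|A|\,|v'-v|+|A'|\,y'.$$
The matrix $|A|$ is nilpotent and has row sums at most $12$. Hence $\|(I-|A|)^{-1}\|_\infty$ and $\|v\|_\infty$ are at most $12^{n+1}$, and
$$\|v'-v\|_\infty\le O(\varepsilon)\,12^{n+1}\big(12^{n+1}+\|v'-v\|_\infty\big).$$
Take $\varepsilon=\delta C^{-n}$ with a large integer constant $C$. Then $\|v'-v\|_\infty<\delta$ and $\varepsilon\|v'\|_\infty<1$ for all $t\in[1,2]$.

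The entries of (6.1) now lie in $(0,1]$. So $Ey'$ satisfies (2.1) and solves the reduced problem without the sign constraint. Its $j$-th coordinate is positive if $v_j'>0$ and zero otherwise, which gives the two implications.

Since $\|Ey'\|_\infty<1$, a constant $M$ suffices in Lemma 2.2. All entries of the data are rational and computable in polynomial time. ∎

### 6.3. The threshold theorem

The *selection problem* asks, for rational data and an index $j$, whether $\beta_j(\lambda)\ne0$ for some $\lambda\in[\frac12,1]$.

**Theorem 6.1.** *Fix $\Delta\ge3$, $w\ge1$ and $\rho>0$, and consider data in $\mathcal D(\Delta,w,\rho)$ with at most $p$ predictors.*

1. *If $\rho\le\rho_c(\Delta,w)$, every lasso solution has at most $p+1$ segments, and the selection problem is solvable in polynomial time.*
2. *If $\rho>\rho_c(\Delta,w)$, the largest number of segments is $2^{\Theta(p)}$, and the selection problem is NP-hard.*

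*For normalized data the threshold is $\rho_c(\Delta,1)=\dfrac{2\Delta-1}{\Delta(4\Delta-3)}$.*

*Proof.* (1) The bound is Proposition 6.1. By monotonicity, the selection problem asks whether $\beta_j(\frac12)\ne0$. This is decided by one convex quadratic program, which can be solved exactly in polynomial time [11].

(2) Consider the circuit
$$z_1=(t-1)_+,\qquad z_i'=(z_i-\tfrac12)_+,\qquad z_i''=(2z_i-4z_i')_+,\qquad z_{i+1}=(z_i'')_+,$$
for $i=1,\dots,m$. Its degrees are at most $3$, and $z_i\mapsto z_{i+1}$ is the tent map of $[0,1]$. As $z_1$ runs through the midpoints of the $2^m$ dyadic intervals of length $2^{-m}$, the numbers $z_i-\frac12$, $i\le m$, take all $2^m$ sign patterns. At these points they have absolute value at least $2\delta$, where $\delta=2^{-m-2}$.

Proposition 6.2 gives data with $O(m)$ predictors and at least $2^m$ sign vectors. With (2.2) and the trivial bound $3^p$, this proves the estimate $2^{\Theta(p)}$.

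For hardness, take a formula in conjunctive normal form with $m$ variables. Extend the circuit by evaluating the literals as $z_i$ and $1-z_i$, disjunction as maximum, and conjunction as minimum. For $a,a'\ge0$ we have
$$\max(a,a')=(a+(a'-a)_+)_+,\qquad\min(a,a')=(a-(a-a')_+)_+.$$
Every gate has at most two inputs. Passing its output through a binary tree of copying gates keeps all degrees at most $3$.

Let $\varphi(t)$ be the resulting value. If $\varphi(t)>\frac12$, rounding the $z_i$ satisfies the formula. Conversely, if the formula is satisfiable, then $\varphi\ge\frac12+2\delta$ at one of the midpoints above. Add a last gate with input $\varphi-\frac12-\delta$. This input is at least $\delta$ somewhere if the formula is satisfiable, and at most $-\delta$ everywhere otherwise. Proposition 6.2 thus reduces satisfiability to the selection problem. ∎

**Corollary 6.1.** *For every $w>1$ and all large $p$, there are full rank data with at most $p$ predictors, with standard deviations within a factor $w$ of each other, whose lasso solution has $2^{\Omega(p)}$ segments before normalization and at most $p+1$ segments after it. The constant in the exponent depends on $w$.*

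*Proof.* The function $\rho_c(3,\cdot)$ is strictly decreasing, and $\rho_c(3,1)=5/27$. Apply part (2) of Theorem 6.1 to $\mathcal D(3,w,5/27)$. Normalization keeps the correlations, so part (1) applies to the normalized data. ∎

We have determined types of growth, and we have not determined the exact maximum for normalized data asked for in [6]. The results also leave the following questions.

- (Q1) Is the upper bound in case (2) of Theorem 5.1 always $p^{O(\log p)}$, or does the power of the logarithm grow with the bridge-depth?
- (Q2) What is the classification when the graph records the nonzero entries of $K^{-1}$?
- (Q3) How does the exponential rate in Theorem 6.1 behave as $\rho$ decreases to $\rho_c$?
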